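# Prefix Budgets Versus Token-Local Statistics: An Exponential Oracle Separation for LLM Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative prefix budgets have been proposed as a replacement for token-level trust regions. Their analysis compares upper bounds on surrogate error, which leaves open whether a better token-level rule could do as well. We show that on some tasks none can. For any thresholds $0<\delta_b<\delta\le 1/4$, we construct a linear softmax task with $d+1$ parameters, horizon $T=\mathrm{poly}(d)$, and a binary verifier. With a suitable learning rate, the unmodified CPPO mask raises the success rate from $1/2$ to $0.99$ in two gradient steps on one batch of polynomial size. Every algorithm that samples from the policy class and learns from sums of single-token terms needs $e^{\Omega(d)}$ rounds or responses to guarantee more than $0.51$. The lower bound assumes slightly inexact sums: either exponentially small error in their expectations, or added Gaussian noise that does not grow with the batch. We also determine how many tokens a statistic must couple. For every finite policy class, maximizing a penalized prefix objective gives a Hellinger proximal step with no horizon dependence. Statistics coupling $O(\sqrt T\log T)$ tokens achieve such a step in one round. Statistics coupling $o(\sqrt{T/\log T})$ tokens can require superpolynomially many rounds at any inverse-polynomial accuracy.

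## 1 Introduction

Reinforcement learning with verifiable rewards reuses each batch of responses for several updates. A trust region rule decides how much each token contributes once the current policy has moved away from the rollout policy. PPO, GRPO, and DAPO inspect the probability ratio of the sampled token (Schulman et al., 2017; Shao et al., 2024; Yu et al., 2025). DPPO inspects the two next-token distributions (Qi et al., 2026). These rules are *token-local*: given the rewards, the update is a sum of terms that each involve one position.

CPPO (Mao et al., 2026) adds a running total of the divergence along the prefix. It performs well in experiments, and policies that satisfy a sufficiently small prefix budget have a tighter bound on surrogate error. A tighter upper bound, however, does not show that one method learns anything that another cannot. A token-local method might recover the difference through another divergence, position-dependent thresholds, or smaller steps with fresher data. The bound also assumes constraints that the mask does not enforce.

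We therefore ask whether the running total gives access to information that token-local methods lack. The answer comes from rare responses whose reward is very sensitive to the policy. Their contribution can cancel the learning signal of all other responses, although their total effect on the reward is at most their probability. The cancellation can be arranged for all single-token statistics at once, and for every rollout policy that does not already correlate with the solution. A prefix budget breaks the cancellation because the rare responses accumulate divergence faster.

Our contributions are:

- We construct tasks on which CPPO, with a suitable learning rate, succeeds from one polynomial-size batch. All token-local algorithms with slightly inexact statistics need exponentially many rounds or responses (Sections 3 and 4.1).
- We give a guarantee for prefix budgets on arbitrary tasks. Exact maximization of a masked and penalized token surrogate over a finite class performs a Hellinger proximal step, with no divergence assumption and no dependence on $T$ (Section 4.2).
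- We show that the number of tokens a statistic must couple to perform this step is $\sqrt T$, up to logarithmic factors, given polynomially many rounds and inverse-polynomial accuracy (Section 4.3).

## 2 Preliminaries

A policy generates a response $y=(y_1,\dots,y_T)$ over a finite vocabulary, with $T\ge2$, prompt $x$, and states $s_t=(x,y_{<t})$. The reward is $R\in[0,1]$, and $J(\pi)=\mathbb E_\pi R$. All policies have common support. For a rollout policy $\mu$ and a current policy $\pi$, let $\rho_t=\pi(y_t\mid s_t)/\mu(y_t\mid s_t)$. Let $D_t$ be the total variation (TV) between their next-token distributions at $s_t$.

**The CPPO update.** Put $w_t=1-(1-w_{\min})\frac{t-1}{T-1}$, $S_t=\sum_{j\le t}w_jD_j$, and $W_t=\sum_{j\le t}w_j$. The mask of Mao et al. (2026) is

$$M_t=\mathbf 1\Big[\hat A(\rho_t-1)\le0\ \vee\ \big(w_tD_t\le\delta\ \wedge\ S_t\le\delta+\delta_bW_{t-1}\big)\Big].\tag{1}$$

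We use centered advantages $\hat A=R-\bar R$, where $\bar R$ is the mean reward in a group of $G\ge2$ responses. A step with learning rate $\eta$ adds to $\theta$ the batch average of

$$\frac\eta T\sum_{t=1}^T M_t\rho_t\hat A\,\nabla_\theta\log\pi_\theta(y_t\mid s_t).\tag{2}$$

**Order of a statistic.** The *record* at position $t$ consists of $t$, the token $y_t$, and the whole map $\theta\mapsto\pi_\theta(\cdot\mid s_t)$. It determines every ratio, divergence, entropy, and score at that position, for all policies in the class. A function $f(y,R)$ has *order $k$* if it is a sum of terms, each depending on $R$ and on the records at no more than $k$ fixed positions. Orders add under multiplication. We call $f$ *bounded* if $|f|\le1$ for all responses and reward values.

**Access models.** An order-$k$ algorithm knows the policy class, may be randomized, and has unlimited computation. In each round it chooses any rollout policy in the class. It finally returns a policy in the class. We consider two kinds of feedback.

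- A *population algorithm with tolerance $\xi$* requests the expectations of any number of bounded order-$k$ statistics under the rollout policy. Each answer has an arbitrary error of at most $\xi$.
- A *sampling algorithm* chooses $n,Q\ge1$, draws $n$ independent responses, and sees all their rewards. It then makes $Q$ adaptive queries to this batch. A query lists bounded order-$k$ statistics $f_1,\dots,f_n$ and returns $\sum_i f_i(y^{(i)},R^{(i)})$ plus independent $\mathcal N(0,Q)$ noise.

Some inexactness is needed for a lower bound, since one exact batch sum can encode the entire batch. On a batch average, the added noise has size $\sqrt Q/n$. This is far below the sampling scale $1/\sqrt n$ when $n\gg Q$.

*Token-local* means order one. After scaling, this includes the gradients of PPO, GRPO, DAPO, DPPO, and CPPO without its prefix budget. It permits group normalization, tokenwise KL and entropy penalties, adaptive thresholds, line searches, and any optimizer. On-policy estimates of $J$ and $\nabla J$ also have order one.

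## 3 A task with cancelling token statistics

The task has one prompt and a hidden key $v\in\{\pm1\}^d$. Its other parameters are an order $m\ge1$, a small rational probability $q$, and feature scales $0<\beta_0<\beta_1\le1$. Put

$$p=1-2q,\qquad L=T-m-1,\qquad\lambda_*=\frac1{2m^2}.$$

### 3.1 Policy class

Each token contains an *answer bit* $a_t\in\{\pm1\}$ and a *format bit* $b_t\in\{\pm1\}$. A random *plan* gives each position an activity indicator $z_t\in\{0,1\}$ and an independent uniform question $i_t\in\{1,\dots,d\}$. For $\theta=(\theta_0,\dots,\theta_d)\in\mathbb R^{d+1}$, the policy is

$$\pi_\theta(a,b\mid s_t)\propto\exp\big(z_t\theta_{i_t}a+\beta_{z_t}\theta_0b\big).\tag{3}$$

The plan is generated inside the response. The first $m+1$ positions are inactive, and each of their tokens also contains a *share*, which is uniform on a large cyclic group under every policy. The sum of the shares encodes the plan. Any $m$ shares are therefore independent of the plan and the bits, and responses within a group are independent. The policy class does not depend on $v$.

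### 3.2 Plans and verifier

Lemma 4 provides rational densities $\lambda_1,\dots,\lambda_{m+1}\in[\lambda_*,1]$ and rational weights $\ell_j$ such that

$$\Psi(0)=\sum_j\ell_j\Psi(\lambda_j)\ \text{ for all polynomials of degree at most }m,\qquad\bar\ell:=\sum_j|\ell_j|\le4.\tag{4}$$

For $m=1$, one can take densities $(1/2,1)$ and weights $(2,-1)$.

Let $X=\sum_tz_ta_tv_{i_t}$ be the number of correct answers minus the number of incorrect ones. Define

$$U_j=-\operatorname{sgn}(\ell_j)\,\frac{p\bar\ell}{q}\cdot\frac{X}{\lambda_jL}.\tag{5}$$

Each plan has one of the following types, where $\operatorname{clip}$ truncates to $[-1,1]$.

| Type | Probability | Active positions among the last $L$ | Probability that $R=1$ |
|---|---|---|---|
| Answer | $p$ | one uniform position | $(1+X)/2$ |
| Format | $q$ | one uniform position $t$ | $(1+b_t)/2$ |
| Dense $j$ | $q\lvert\ell_j\rvert/\bar\ell$ | each independently with probability $\lambda_j$ | $(1+\operatorname{clip}U_j)/2$ |

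All these probabilities are rational. We include an independent uniform coin on a fine grid in the plan, so the verifier is a deterministic binary function of the response. Write $J_v(\theta)$ for its expectation. Symmetry gives $J_v(0)=1/2$.

Most responses thus contain one question and are rewarded for answering it correctly. A policy that knows $v$ earns nearly $1-2q$, whatever happens on the other types.

## 4 Theoretical analysis

We first state the separation on these tasks, then the guarantee on arbitrary tasks, and then the threshold. Appendix A contains the proofs.

### 4.1 Exponential separation

**Theorem 1 (Separation).** *Fix $0<\delta_b<\delta\le1/4$, $0<w_{\min}\le1$, and $0<\varepsilon<1/4$. There are constants $c,C>0$ and $q\le\varepsilon/3$, depending only on these values, with the following property. For all positive integers $m,d,T$ with*

$$C\log T\le d\le\frac{T}{5m^2},\tag{6}$$

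*the scales $\beta_0,\beta_1$ can be chosen so that:*

*(a) For each $G\ge2$ there is a learning rate such that, for every key, two CPPO steps from $\theta=0$ on one batch of $T^9$ groups reach $J_v\ge1-\varepsilon$ with probability at least $1-\varepsilon$. This holds even if each gradient coordinate is perturbed by up to $T^{-5}$.*

*(b) For every order-$m$ population algorithm with tolerance $e^{-cd}$ and at most $e^{cd}$ rounds, there are a key and valid answers for which its output satisfies $\mathbb EJ_v\le1/2+\varepsilon$.*

*(c) For every order-$k$ sampling algorithm with $kd\le m$ that draws at most $e^{cd}$ responses, there is a key for which its output satisfies $\mathbb EJ_v\le1/2+\varepsilon$.*

With $m=1$ and $T=5d$, token-local population algorithms need $e^{\Omega(T)}$ rounds. With $m=d$ and $T=5d^3$, both lower bounds apply to token-local algorithms on the same task. The hypotheses include the published CPPO setting $\delta=0.15$, $\delta_b=0.015$, $w_{\min}=0.8$.

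The lower bounds rest on Equation (4). An order-$m$ statistic depends on the density of active positions through a polynomial of degree $m$. The answer type corresponds to density zero, and the dense types subtract an extrapolation to that point. The key is hidden until the clip becomes active, which requires a policy that already correlates with it.

CPPO first follows the gradient in the format parameter, which makes the active tokens diverge. Dense responses then exceed the prefix budget, while the others stay within it. In the second step the mask removes about half of the cancelling signal, and the remainder points toward $v$.

Position weighting is token-local, so the gain comes from the prefix budget. Removing the bias of the surrogate does not help either, because part (b) covers ascent on the true gradient at the stated tolerance.

### 4.2 Policy improvement on arbitrary tasks

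The task above contains better policies that are close to the rollout policy as distributions over responses, although they differ greatly on a rare set. A prefix objective can find improvements of this kind on every task.

Define the token-level and response-level squared Hellinger distances, and the running total, by

$$h_t=1-\sum_a\sqrt{\pi(a\mid s_t)\mu(a\mid s_t)},\qquad H^2(\mu,\pi)=1-\mathbb E_\mu\prod_t\sqrt{\rho_t},\qquad B_t=\sum_{j\le t}h_j.$$

We use a constant budget and charge for the amount spent:

$$g_\pi=\big(R-\tfrac12\big)\sum_{t=1}^T\mathbf 1\big[B_t\le\tfrac14\big]\big(\min\{\rho_t,2\}-1\big)-60\min\big\{B_T,\tfrac14\big\}.\tag{7}$$

**Theorem 2 (Proximal step from a prefix budget).** *For every prompt distribution, horizon, reward in $[0,1]$, and pair of policies with common support,*

$$J(\pi)-J(\mu)-440H^2(\mu,\pi)\ \le\ \mathbb E_\mu g_\pi\ \le\ J(\pi)-J(\mu).\tag{8}$$

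*Let $\hat\pi$ maximize the average of $g_\pi$ over a finite class $\Pi$, using $n$ independent prompt–response pairs from $\mu$. With probability at least $1-\epsilon$,*

$$J(\hat\pi)\ge\max_{\pi\in\Pi}\big\{J(\pi)-480H^2(\mu,\pi)\big\}-\frac{960\log(2|\Pi|/\epsilon)}{n}.\tag{9}$$

These bounds concern the masked objective itself. No policy is assumed to satisfy the budget. If $\mu\in\Pi$, the update is monotone up to the last term.

### 4.3 The square-root threshold

We call $\hat\pi$ a *proximal step with constant $\Lambda_0$ and error $\gamma$* if

$$J(\hat\pi)\ge\max_{\pi\in\Pi}\{J(\pi)-\Lambda_0H^2(\mu,\pi)\}-\gamma.$$

**Theorem 3 (Order needed for a proximal step).**

*(a) For every finite class containing $\mu$ and every $0<\epsilon<1/2$, a population algorithm of order $O(\sqrt T\log(T/\epsilon))$ and tolerance $\epsilon/T$ finds, in one round, a proximal step with constant $4000$ and error $400\epsilon$.*

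*(b) For every $\Lambda_0\ge1$ there are $c',C'>0$ such that the following holds for $1\le k\le\sqrt{T/(C'\log T)}$. There are a class $\Pi$ with $\log|\Pi|\le T$ and a policy $\mu\in\Pi$ for which no order-$k$ population algorithm with tolerance $e^{-c'T/k^2}$ and at most $e^{c'T/k^2}$ rounds can guarantee constant $\Lambda_0$ and expected error below $1/(50\Lambda_0)$.*

For a sufficiently small constant error, order $O(\sqrt T\log T)$ therefore suffices. Order $o(\sqrt{T/\log T})$ does not suffice with polynomially many rounds and inverse-polynomial tolerance. The mask in Equation (7) reaches the required order with one running sum.

### 4.4 Scope

Theorem 1 is an asymptotic worst-case result, and we have not optimized its constants. Its feature scales and learning rate are matched to the CPPO thresholds, and the shares use a very large vocabulary. It does not show that CPPO is better on every task, or that cancellation explains its benchmark gains.

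The lower bounds do not cover response-level masks, critics that read the prefix through other features, or rollout policies outside the class. Theorems 2 and 3(a) use objectives that differ from CPPO and assume exact maximization.

## 5 Related work

**Trust regions for language models.** Classical analyses bound surrogate error through policy divergence (Kakade & Langford, 2002; Schulman et al., 2015). Qi et al. (2026) and Mao et al. (2026) give finite-horizon versions. Li et al. (2025) observe that token masks do not enforce the hypotheses of such bounds. They also give a guarantee for response masking without those hypotheses, with a penalty that includes the response-level TV. The gap in Equation (8) is instead quadratic in a distance. Other methods use prefix ratios (Lei et al., 2026; Zhang et al., 2026) or a window of later ratios (Yoon et al., 2026). A window of $k$ ratios has order $k$, so our lower bounds apply to short windows.

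**Lower bounds.** The closest result is that of Rohatgi et al. (2025). They show that tokenwise objectives lose a factor $\Omega(T)$ in Hellinger approximation for misspecified imitation learning, while a response-level estimator loses only a constant. We adopt their view of tokenwise objectives as a restricted class of algorithms. Our setting allows adaptive rollouts, and the separation is exponential. Huang et al. (2026) prove exponentially slow convergence for REINFORCE and obtain guarantees for stylized PPO variants. Their lower bound concerns a particular update, whereas ours covers all algorithms of a given order.

**Techniques.** The population model restricts the statistical query model of Kearns (1998). Abbe et al. (2021) explain why precision matters when such bounds are applied to minibatch gradients. The scale $\sqrt T$ has the same source as the approximate degree of OR (Nisan & Szegedy, 1994). Our cancellation adapts the duality between polynomial approximation and moment matching (Bogdanov et al., 2016; Wu & Yang, 2019). Stopping a cumulative Hellinger process is classical (Jacod & Shiryaev, 2003), and Chen et al. (2025) use truncated cumulative divergences to study pre-training.

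## 6 Conclusion

A prefix budget can reveal a learning signal that slightly inexact token-local statistics hide for exponentially many rounds. On the tasks constructed here, no token-level threshold, position schedule, or optimizer closes the gap. For finite policy classes, maximizing a penalized prefix objective gives a proximal step at every horizon. Reproducing that step in polynomially many rounds, at inverse-polynomial accuracy, requires statistics that couple about $\sqrt T$ tokens.

## A Proofs

Appendices A.1–A.3 prove the lower bounds in Theorem 1, and Appendix A.4 analyzes CPPO. Appendices A.5 and A.6 prove Theorems 2 and 3.

For Theorem 1, set

$$\Delta=\frac{\delta-\delta_b}{3},\qquad\Gamma=\frac{\delta}{w_{\min}\Delta}.$$

Fix a positive rational $q\le\min\{\varepsilon/3,\,e^{-\Gamma}/720\}$, and put

$$\epsilon_0=e^{-q^2d/128},\qquad c=q^2/256.$$

Taking $C$ large in Equation (6) makes $d$ and $T$ exceed any required constant and gives $\epsilon_0\le T^{-5}$. We also have $L\ge4m^2d$, so $\lambda_jL\ge2d$ for every $j$.

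### A.1 Cancellation of low-order statistics

**Lemma 4 (Extrapolation weights).** *There are rational $\lambda_j\in[\lambda_*,1]$ and rational $\ell_j$ satisfying Equation (4).*

*Proof.* Rescale the Chebyshev polynomial of degree $m$ to $[\lambda_*,1]$, and take its $m+1$ extremal points as nodes. Let $\ell_j$ be the Lagrange basis polynomials evaluated at zero. They satisfy the interpolation identity. Their signs alternate, as do the values $\pm1$ of the Chebyshev polynomial at the nodes. Hence $\bar\ell$ is the absolute value of that polynomial at zero:

$$\bar\ell=\cosh\big(2m\operatorname{artanh}\sqrt{\lambda_*}\big)\le\cosh\big(2\operatorname{artanh}2^{-1/2}\big)=3.$$

The inequality uses convexity of $\operatorname{artanh}$ on $[0,1)$. By continuity, nearby rational nodes give rational weights with $\bar\ell\le4$. □

The *null verifier* keeps the format reward and uses a fair coin on all other types. It does not depend on $v$, and every policy earns at most $1/2+q/2$ under it. For a given rollout policy, write $\mathbb E_v$ and $\mathbb E_0$ for expectations under the two verifiers.

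Define the overlap $\omega=\frac1d\sum_{i=1}^d v_i\tanh\theta_i$. Call $\theta$ *uninformed* for $v$ if $|\omega|\le q/8$. For fixed $\theta$ and uniform $v$, Hoeffding's inequality gives

$$\Pr(\theta\text{ is not uninformed for }v)\le2\epsilon_0.\tag{10}$$

**Lemma 5 (Cancellation).** *If $\theta$ is uninformed for $v$, every bounded order-$m$ statistic satisfies $|\mathbb E_vf-\mathbb E_0f|\le\epsilon_0$ under $\pi_\theta$.*

*Proof. Step 1: remove the shares.* Condition on the plan and all bits. Each term of $f$ involves at most $m$ shares, which remain independent and uniform. Averaging over them preserves the bound on $f$. We may therefore assume that each term depends on $R$ and at most $m$ tuples $(z_t,i_t,a_t,b_t)$.

Put $\bar f=\frac12(f(\cdot,1)-f(\cdot,0))$, so $|\bar f|\le1$. With subscripts denoting conditioning on the type,

$$\mathbb E_vf-\mathbb E_0f=p\,\mathbb E_{\rm ans}[X\bar f]+\sum_j\frac{q|\ell_j|}{\bar\ell}\,\mathbb E_{{\rm dense}\,j}[(\operatorname{clip}U_j)\bar f].\tag{11}$$

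*Step 2: cancel the unclipped terms.* Under $\mathbb E_{t,\lambda}$, let position $t$ be active, and let each other position among the last $L$ be independently active with probability $\lambda$. Define

$$\Psi(\lambda)=\frac1L\sum_{t>m+1}\mathbb E_{t,\lambda}[a_tv_{i_t}\bar f].$$

The tuples are independent, their laws are affine in $\lambda$, and the law at $t$ does not depend on $\lambda$. Thus $\Psi$ is a polynomial of degree at most $m$. Expanding $X$ gives

$$\mathbb E_{\rm ans}[X\bar f]=\Psi(0),\qquad\mathbb E_{{\rm dense}\,j}[X\bar f]=\lambda_jL\,\Psi(\lambda_j).$$

Without the clip, Equation (11) would equal $p\Psi(0)-p\sum_j\ell_j\Psi(\lambda_j)=0$. Its absolute value is therefore at most $\max_j\mathbb E_{{\rm dense}\,j}(|U_j|-1)_+$.

*Step 3: bound the clipping error.* Fix $j$, and put $N=\lambda_jL\ge2d$ and $\tilde X=X/N-\omega$. The variable $X$ is a sum of $L$ independent terms in $[-1,1]$, each with mean $\lambda_j\omega$ and second moment $\lambda_j$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

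$$\mathbb Ee^{\pm uN\tilde X}\le e^{u^2N}\qquad(0\le u\le1).$$

Equation (5) and $|\omega|\le q/8$ give $(|U_j|-1)_+\le\frac4q(|\tilde X|-q/8)_+$. Apply $x_+\le e^{uNx}/(uN)$ with $u=q/16$:

$$\mathbb E(|U_j|-1)_+\le\frac{128}{q^2N}\,e^{-q^2N/256}\le\epsilon_0.$$

The last step uses $d\ge64/q^2$. □

### A.2 Reuse of a sampled batch

Adaptive queries to one batch can combine information from many positions. The next lemma shows that the added noise makes their outcome nearly a low-order statistic.

**Lemma 6 (One sampling round).** *Suppose $kd\le m$ and the rollout policy is uninformed for $v$. The observations in an order-$k$ sampling round with $n$ responses have TV distance at most $3n\epsilon_0$ under the two verifiers.*

*Proof.* Change the verifier for one response $(y,R)$ at a time. Condition on the other responses and on the algorithm's randomness. Fix an event $\mathcal E$ in the observations, and let $\phi(y,R)$ be its conditional probability. It suffices to prove $|\mathbb E_v\phi-\mathbb E_0\phi|\le3\epsilon_0$.

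Consider a reference run that reveals $R$ but omits this response from every sum. Its law does not depend on $y$. Let $Z_1,\dots,Z_Q$ be its standardized noise variables. The statistic $f^{(j)}$ that query $j$ assigns to the omitted response is determined by $R$ and $Z_{<j}$. Put $u_j=f^{(j)}(y,R)/\sqrt Q$, so $\sum_ju_j^2\le1$. For complex $\chi$, define

$$\phi_\chi(y,R)=\mathbb E_{\rm ref}\Big[\mathbf 1_{\mathcal E}\exp\Big(\chi\sum_jZ_ju_j-\frac{\chi^2}{2}\sum_ju_j^2\Big)\Big].$$

For real $\chi$, the exponential is the likelihood ratio of the run that includes this response with multiplier $\chi$. It has mean one, and $\phi_1=\phi$. Taking the modulus of the exponential gives $|\phi_\chi|\le e^{(\operatorname{Im}\chi)^2/2}$ for complex $\chi$.

The function $\phi_\chi$ is entire. Cauchy's estimate on $|\chi|=2$ bounds its Taylor coefficient of degree $r$ by $e^22^{-r}$. For each value of $R$, that coefficient is an average of polynomials of degree $r$ in the $u_j$. It therefore has order $rk$, because the statistics of a given order form a finite-dimensional vector space.

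Truncate the series at degree $d$ and set $\chi=1$. The result has order $m$ and is uniformly within $e^22^{-d}$ of $\phi$. Lemma 5 gives

$$|\mathbb E_v\phi-\mathbb E_0\phi|\le(1+e^22^{-d})\epsilon_0+2e^22^{-d}\le3\epsilon_0$$

for large $d$. □

### A.3 Proof of the lower bounds

*Proof of Theorem 1(b) and (c).* Draw $v$ uniformly. Run the algorithm with the null verifier, using exact null expectations in case (b). This run is independent of $v$. By Equation (10), all its rollout policies and its output are uninformed, except with probability at most $2(e^{cd}+1)\epsilon_0$.

In case (b), answer with null expectations at uninformed policies and with true expectations elsewhere. Lemma 5 makes these answers valid. The actual run agrees with the null run as long as its policies are uninformed.

In case (c), couple the two runs one round at a time using Lemma 6. The total probability that they first disagree in a round with an uninformed policy is at most $3e^{cd}\epsilon_0$.

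Lemma 5 with $f=R$ shows that an uninformed output has $J_v\le1/2+q/2+\epsilon_0$. Since $e^{cd}\epsilon_0=e^{-cd}$, both cases give

$$\mathbb EJ_v\le\tfrac12+\tfrac q2+8e^{-cd}\le\tfrac12+\varepsilon.$$

Some key does no better than this average. □

### A.4 Two CPPO steps

*Proof of Theorem 1(a). Step 1: choose the scales.* Put

$$\alpha=\frac{G-1}{2G}\ge\frac14,\qquad\Lambda=2\log\frac1q,\qquad\eta=\frac{\Lambda dT}{\alpha},\qquad\zeta=\frac14\min\{\delta_b,\,w_{\min}\lambda_*\Delta\}.$$

The target divergences at inactive and active positions are $\bar D_0=\delta_b-\zeta$ and $\bar D_1=\delta_b+2\Delta$. Choose $\beta_1$ and then $\beta_0$ so that

$$\tanh(\beta_z\vartheta)=2\bar D_z\quad(z=0,1),\qquad\vartheta:=\Lambda dq\beta_1.$$

For large $d$, these satisfy $0<\beta_0<\beta_1\le1$. They do not depend on $G$ or $v$.

Let $\sigma=2R-1$. Since $J_v(0)=1/2$, the mean of $\hat A$ given its own response is $\alpha\sigma$. Whenever $\hat A\ne0$, its sign is $\sigma$.

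Put $\nu=T^{-17/4}$. We will use $3d+1$ fixed batch averages, each over $T^9$ independent group variables in $[-2,2]$. They are the $d+1$ coordinates of the first gradient and the averages of $E_i/T$ and $Y_i/T$ defined below. By Hoeffding's inequality, all are within $\nu$ of their means, except with probability at most $2(3d+1)e^{-\sqrt T/8}\le\varepsilon$. We work on this event.

*Step 2: compute the first update.* At $\theta=0$, all ratios and masks equal one. Only the format type correlates the reward with the format bits. The mean gradient in coordinate zero is therefore $\alpha q\beta_1/T$.

In coordinate $i\ge1$, the mean gradient is $\alpha\mathbb E[\sigma X_i]/T$, where $X_i=\sum_tz_t\mathbf 1[i_t=i]a_t$. The statistic $\sigma X_i/T$ is bounded, has order one, and has null mean zero. Lemma 5 gives

$$|\mathbb E[\sigma X_i]|\le T\epsilon_0.\tag{12}$$

Including the permitted perturbation, the first iterate $\theta$ satisfies

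$$r:=\|\theta-(\vartheta,0,\dots,0)\|_\infty\le3\eta\nu\le12\Lambda dT^{-13/4}.$$

Since $d\le T$ and $\lambda_*\ge1/T$, we have $r\le\zeta$ for large $T$, and $dTr=O(T^{-1/4})$.

*Step 3: determine the second mask.* Each $D_t$ is within $r$ of its target. Hence

$$\delta_b-2\zeta\le D_t\le\delta_b\ \text{ if }z_t=0,\qquad\delta_b+\Delta\le D_t\le\delta\ \text{ if }z_t=1.$$

The single active token of an answer or format response therefore passes both divergence tests in Equation (1).

In a dense response, let $N_t=\sum_{j\le t}z_j$. Passing the prefix test requires

$$\delta\ge\sum_{j\le t}w_j(D_j-\delta_b)\ge w_{\min}\Delta N_t-2\zeta t.$$

This implies $N_t\le\Gamma+\lambda_*t/2$. Call an active position of a dense response *early* if it satisfies this last inequality. The definition does not involve $\theta$.

Suppose the density is $\lambda$ and position $t=m+2+l$ is active, where $l\ge0$. Then $N_t-1$ has law $\mathrm{Bin}(l,\lambda)$. Since $\lambda_*(m+2)/2\le1$, the position is early with probability at most

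$$\Pr\big(\mathrm{Bin}(l,\lambda)\le\Gamma+\lambda l/2\big)\le e^{\Gamma+\lambda l/2}\big(1-\lambda+\lambda/e\big)^l\le e^{\Gamma-\lambda l/8}.$$

The expected number of early positions is thus at most $\lambda e^\Gamma/(1-e^{-\lambda/8})\le9e^\Gamma$. Let $E_i$ count the early positions with question $i$, with $E_i=0$ on other types. Then

$$\mathbb EE_i\le9e^\Gamma q/d.\tag{13}$$

At an active position with question $i$,

$$\rho_t=(1+b_t\tanh(\beta_1\theta_0))(1+a_t\tanh\theta_i).$$

Here $\tanh(\beta_1\theta_0)\ge3\Delta$ and $|\tanh\theta_i|\le\Delta/8$, so $\rho_t-1$ has the sign of $b_t$. If $\hat A\ne0$, an active dense token that is not early is therefore retained exactly when $b_t=-\sigma$.

*Step 4: compute the second update.* Let $\bar M_t=\mathbf 1[b_t=-\sigma]$ on dense responses and $\bar M_t=1$ otherwise. Define

$$Y_i=\hat A\sum_tz_t\mathbf 1[i_t=i]\,\bar M_t\,(1+2\bar D_1b_t)\,a_t.$$

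This variable also does not involve $\theta$. At an active position with question $i$,

$$\rho_t\,\partial_{\theta_i}\log\pi_\theta(y_t\mid s_t)=(1+b_t\tanh(\beta_1\theta_0))(1-\tanh^2\theta_i)\,a_t.$$

Coordinate $i$ of the sum in Equation (2) therefore differs from $Y_i$ by at most $3Tr+2E_i$. This bound holds for every response, so it is valid on the reused batch.

The answer type contributes $pv_i/d$ to $\mathbb E[\sigma X_i]$ and $\alpha pv_i/d$ to $\mathbb EY_i$. The format type contributes zero to both. On dense types, $b_t$ is uniform and independent of the reward, the plan, and the answers. Averaging over it replaces $\bar M_t(1+2\bar D_1b_t)$ by $\frac12-\bar D_1\sigma$. Since $X_i$ has mean zero on each type,

$$\mathbb E[Y_i;\text{dense}]=\frac\alpha2\,\mathbb E[\sigma X_i;\text{dense}].$$

By Equation (12), the last expectation is within $T\epsilon_0$ of $-pv_i/d$. Hence

$$v_i\mathbb EY_i\ge\frac\alpha2\Big(\frac pd-T\epsilon_0\Big).$$

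Together with Equation (13), this shows that the second iterate $\theta'$ satisfies, for every $i\ge1$,

$$\begin{aligned}v_i\theta'_i&\ge-r+\frac{\Lambda d}{\alpha}\big(v_i\mathbb EY_i-2\mathbb EE_i-3Tr-4T\nu\big)\\&\ge\Lambda\Big(\frac p2-72e^\Gamma q-O(T^{-1/4})\Big)\ge\frac\Lambda4.\end{aligned}$$

Each question is now answered correctly with probability at least $1-e^{-\Lambda/2}=1-q$. Whatever the value of $\theta'_0$, we obtain $J_v(\theta')\ge(1-2q)(1-q)\ge1-\varepsilon$. □

### A.5 The prefix objective

Let $\tau$ be the last index in $\{0,\dots,T\}$ with $B_\tau\le1/4$. The event $\{t\le\tau\}$ is determined by $s_t$, so $\tau$ is a stopping time. All expectations below are under $\mu$. Put

$$f_t=\min\{\rho_t,2\}-1,\qquad F=\sum_{t\le\tau}f_t,\qquad\kappa=\min\{B_T,\tfrac14\},\qquad K=\mathbb E\kappa.$$

Note that $\mathbb EB_\tau\le K$ and $\Pr(\tau<T)\le4K$.

**Lemma 7 (Error of the stopped surrogate).** *We have $K\le4H^2(\mu,\pi)$ and*

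$$\big|J(\pi)-J(\mu)-\mathbb E[(R-\tfrac12)F]\big|\le50K.$$

*Proof.* Let $\gamma_t=\sqrt{\rho_t}-1$ and $P_t=\prod_{j\le t}\sqrt{\rho_j}$. Given $s_t$, the variable $\gamma_t$ has mean $-h_t$ and second moment $2h_t$. Thus $P_t$ is a supermartingale, while $P_t^2$ is a martingale with mean one.

*Step 1: compare $K$ with $H^2$.* Telescoping gives $H^2=\mathbb E\sum_tP_{t-1}h_t$. The submartingale $(1-P_t)^2$ has final mean $2H^2$. Doob's inequality gives $\Pr(\min_tP_t<1/2)\le8H^2$. Outside this event, $\kappa\le2\sum_tP_{t-1}h_t$. Hence $K\le2H^2+2H^2$.

*Step 2: bound the stopped moments.* Put $u=P_\tau-1$, $\Sigma=\sum_{t\le\tau}\gamma_t$, and $V=\sum_{t\le\tau}\gamma_t^2$. Using $2P\le1+P^2$, optional stopping, and $P_\tau^2\le2+2u^2$,

$$\mathbb Eu^2=2\mathbb E\sum_{t\le\tau}P_{t-1}h_t\le\mathbb E[(1+P_\tau^2)B_\tau]\le3K+\tfrac12\mathbb Eu^2.$$

Thus $\mathbb Eu^2\le6K$. Also $\mathbb EV\le2K$. The martingale sum $\Sigma+B_\tau$ has second moment at most $2K$, and $\mathbb EB_\tau^2\le K/4$. The triangle inequality in $L^2$ gives $\mathbb E\Sigma^2\le4K$.

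*Step 3: linearize the product.* On every response,

$$|u-\Sigma|\le3u^2+2V+\Sigma^2.$$

To see this when $u^2+V\le1/4$, put $\psi(x)=x-\log(1+x)$. Then $u-\Sigma=\psi(u)-\sum_{t\le\tau}\psi(\gamma_t)$, and $0\le\psi(x)\le x^2$ for $|x|\le1/2$. In the other case, use $|u|+|\Sigma|\le\frac12+u^2+\Sigma^2$ and $\frac12<2(u^2+V)$.

Checking $\rho_t\le2$ and $\rho_t>2$ separately gives $|f_t-2\gamma_t|\le\gamma_t^2$. Since $P_\tau^2-1=2u+u^2$,

$$\mathbb E|P_\tau^2-1-F|\le\mathbb E[7u^2+5V+2\Sigma^2]\le60K.$$

*Step 4: restore the suffix.* Optional stopping gives

$$\mathbb E|P_T^2-P_\tau^2|\le2\mathbb E[P_\tau^2;\tau<T]\le4\Pr(\tau<T)+4\mathbb Eu^2\le40K.$$

The claim follows from $J(\pi)-J(\mu)=\mathbb E[(R-\frac12)(P_T^2-1)]$ and $|R-\frac12|\le\frac12$. □

*Proof of Theorem 2.* Lemma 7 gives

$$10K\le J(\pi)-J(\mu)-\mathbb Eg_\pi\le110K,\tag{14}$$

which proves Equation (8).

For concentration, note that $|f_t|\le1$, $f_t^2\le6\gamma_t^2$, and $|\mathbb E[f_t\mid s_t]|\le4h_t$. Therefore $\mathbb E[e^{\pm f_t}\mid s_t]\le e^{16h_t}$, and iteration gives $\mathbb E[e^{-16B_\tau}\cosh F]\le1$. With $\Phi=\cosh-1$,

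$$\mathbb E\Phi(F)\le e^4\,\mathbb E[1-e^{-16B_\tau}]\le900K.\tag{15}$$

The function $\Phi$ is convex and satisfies $\Phi(ax)\le a^2\Phi(x)$ for $|a|\le1$. Also $|g_\pi|\le|F|/2+60\kappa$ and $\Phi(\kappa)\le\kappa/4$. Hence

$$\mathbb E\Phi(g_\pi/120)\le\tfrac12\mathbb E\Phi(F/120)+\tfrac12\mathbb E\Phi(\kappa)\le K/6.$$

Since $e^x\le1+x+2\Phi(x)$, it follows that

$$\mathbb Ee^{\pm g_\pi/480}\le\exp\big((\pm\mathbb Eg_\pi+10K)/480\big).$$

Put $\iota=480\log(2|\Pi|/\epsilon)/n$. By Chernoff's bound and a union bound, with probability at least $1-\epsilon$ every empirical average $\hat g_\pi$ is within $10K+\iota$ of its mean, where $K$ depends on $\pi$. Equation (14) then gives

$$J(\pi)-J(\mu)-480H^2(\mu,\pi)-\iota\le\hat g_\pi\le J(\pi)-J(\mu)+\iota.$$

Comparing $\hat\pi$ with each $\pi\in\Pi$ proves Equation (9). □

### A.6 Proof of the threshold

*Proof of Theorem 3(a). Step 1: approximate the budget test.* Jackson's theorem states that an even, $2\pi$-periodic, $A$-Lipschitz function is uniformly within $O(A/k)$ of a cosine polynomial of degree $k$ (Rivlin, 1969).

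Consider the function on $[0,T]$ that equals one up to $1/8$, equals zero from $1/4$, and is linear in $\sqrt x$ between them. After the substitution $x=T\sin^2(\varphi/2)$, it is $O(\sqrt T)$-Lipschitz in $\varphi$. It is therefore within $1/10$ of a polynomial $p_0(x)$ of degree $O(\sqrt T)$.

The polynomial $p_1=(10p_0+1)/12$ maps $[0,T]$ into $[0,1]$. It is at least $5/6$ on $[0,1/8]$ and at most $1/6$ on $[1/4,T]$. Let $\Omega(x)$ be the probability that a majority of $O(\log(T/\epsilon))$ independent coins with bias $p_1(x)$ are heads. Then $\Omega$ is a polynomial of degree $O(\sqrt T\log(T/\epsilon))$ that maps $[0,T]$ into $[0,1]$. By Hoeffding's inequality,

$$\Omega\ge1-\epsilon/T\ \text{ on }[0,1/8],\qquad\Omega\le\epsilon/T\ \text{ on }[1/4,T].$$

*Step 2: replace the objective.* Define

$$\tilde F=\Omega(B_T)\sum_{t=1}^Tf_t,\qquad\tilde\kappa=\Omega(B_T)B_T+1-\Omega(B_T),\qquad\tilde g_\pi=(R-\tfrac12)\tilde F-110\tilde\kappa.$$

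The statistic $\tilde g_\pi$ has order $\deg\Omega+1$, and $|\tilde g_\pi|\le111T$. Checking the three ranges of $B_T$ gives

$$|\tilde F-F|\le\epsilon+|F|\,\mathbf 1[B_T>1/8],\qquad\kappa\le\tilde\kappa\le8\kappa+\epsilon.$$

Equation (15) implies $\mathbb EF^2\le1800K$, and $\Pr(B_T>1/8)\le8K$. By Cauchy–Schwarz, $\mathbb E|\tilde F-F|\le\epsilon+120K$. Lemma 7 now gives

$$J(\pi)-J(\mu)-3960H^2(\mu,\pi)-111\epsilon\le\mathbb E\tilde g_\pi\le J(\pi)-J(\mu)+\epsilon.$$

Query $\tilde g_\pi/(111T)$ under $\mu$ for every $\pi\in\Pi$, and return a policy with the largest answer. Each rescaled answer has error at most $111\epsilon$. The total error is below $400\epsilon$. □

*Proof of Theorem 3(b).* Apply Theorem 1 with any fixed admissible thresholds, $\varepsilon=1/(100\Lambda_0^2)$, $m=k$, and $d=\lfloor T/(5k^2)\rfloor$. Equation (6) holds when $C'$ is large. Take $c'=c/10$.

Put $\omega_0=1/(4\Lambda_0)$. Let $\Pi$ contain the initial policy $\mu$, with $\theta=0$, and the $2^d$ policies $\pi^{u}$ with $\theta_0=0$ and $\tanh\theta_i=\omega_0u_i$, for $u\in\{\pm1\}^d$.

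The plan has the same law under all policies. On an answer or format plan, $\pi^v$ differs from $\mu$ in one bit. Hence

$$H^2(\mu,\pi^v)\le q+1-\tfrac12\big(\sqrt{1+\omega_0}+\sqrt{1-\omega_0}\big)\le q+\omega_0^2.$$

Also $J_v(\pi^v)\ge p(1+\omega_0)/2\ge\frac12+\frac{\omega_0}2-2q$. For every key, therefore,

$$J_v(\pi^v)-\Lambda_0H^2(\mu,\pi^v)\ge\frac12+\frac1{16\Lambda_0}-(\Lambda_0+2)q\ge\frac12+\frac1{32\Lambda_0}.$$

Theorem 1(b) applies to algorithms restricted to $\Pi$. It gives a key for which the expected reward is at most $\frac12+\frac1{100\Lambda_0}$. The difference exceeds $1/(50\Lambda_0)$. □
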